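\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\arccosh}{arccosh}

\title{The Degree Threshold for Universality of AMP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how large the degree of the nonlinearities in Approximate Message Passing (AMP) can be before state evolution fails in probability. The $N\times N$ matrix is symmetric with zero diagonal, and its rescaled entries are i.i.d.\ from a fixed centered sub-Gaussian law. The threshold is $\delta_k\log N$ for an explicit constant $\delta_k$, where $k$ is the first order at which the entry law and the Onsager term violate Gaussian integration by parts. If $\delta<\delta_k$, the normalized iterates follow state evolution for $c\log N/\log\log N$ iterations, for all nonzero polynomials of degree at most $\delta\log N$. If $\delta>\delta_k$, there are such polynomials, with bounded coefficients, for which state evolution fails within four iterations. With the usual empirical Onsager coefficient, the constant is $1/2$ for Gaussian entries, $0.214\ldots$ for Rademacher entries, and $0.139\ldots$ for entries with nonzero third moment. We also give three fixed entire nonlinearities, square integrable for the Gaussian measure, for which this algorithm follows state evolution on Gaussian matrices but not on Rademacher matrices.
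\end{abstract}
\maketitle

\section{Introduction}

Approximate Message Passing (AMP) \cite{DMM09} alternates multiplication by a random matrix with a coordinatewise nonlinearity, and subtracts a memory term known as the Onsager term. Its iterates look Gaussian, with variances given by a scalar recursion called \emph{state evolution}. This was proved for Gaussian matrices in \cite{BM11,Bol14}. For a fixed number of iterations, and polynomial or Lipschitz nonlinearities, the same limit holds for many other matrices with independent entries \cite{BLM15,CL21,WZF24,JP24,DK26}. Non-separable nonlinearities need further conditions \cite{LWF25}. A growing number of iterations is treated in \cite{RV18,LW22} for Gaussian matrices. For sub-Gaussian matrices and smooth Lipschitz nonlinearities, Han \cite{Han25} proves universality for $t\ll(\log N/\log\log N)^{1/3}$.

The closest work to ours is that of Kogan \cite{Kog25}, who lets the degree $D$ of polynomial nonlinearities grow with $N$. His theorems give state evolution for sub-Gaussian matrices, in expectation and in probability, when $tD\log D\le c\log N$. This forces $D=O(\log N/\log\log N)$, and allows only a bounded number of iterations at the top of that range. His counterexample concerns the number of iterations and expected moments. It leaves open how large the degree can be for a typical run of the algorithm, and whether the answer is the same for all entry laws.

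We answer both questions. The largest admissible degree is a constant times $\log N$, and we compute the constant. Below it, state evolution holds in probability for order $\log N/\log\log N$ iterations. Above it, state evolution can fail within four. The constant is not universal: it depends on the entry law and on the form of the Onsager term. The reason is that a polynomial of degree $\delta\log N$ can turn the largest coordinate of an iterate into a power of $N$. The Onsager term cancels the echo of this coordinate only up to a certain order, and the remainder is then amplified.

Most of the work is in showing that nothing goes wrong earlier. Lipschitz estimates would lose a power of $N$ at each step. Instead we prescribe the messages sent by a few coordinates, as in the dynamical cavity method \cite{MPV87}, and allow them to be complex. Cauchy's estimate then turns a bound on the iterates into a bound on the influence of each matrix entry. This in turn bounds the next iterate, by a weighted form of a concentration argument from algorithmic stability \cite{FV19,BKZ20}. Other leave-one-out analyses of AMP appear in \cite{BHX23,Han25}.

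\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:growth} converts the degree bound into a growth bound. Section~\ref{sec:pinned} studies the iteration with prescribed messages. Section~\ref{sec:se} proves state evolution below the threshold, and Section~\ref{sec:counter} constructs the counterexamples above it.

\smallskip
We work in the following setting. Throughout, $Z\sim\mathcal N(0,1)$.

\begin{defn}[AMP instance]\label{def:instance}
An \textbf{AMP instance} consists of the following data.
\begin{itemize}
\item[(1)] A sub-Gaussian variable $\xi$ with $\E\xi=0$ and $\E\xi^2=1$, and a Borel function $\omega:\R\to\R$ of polynomial growth with $\E\omega(\xi)=1$. Neither depends on $N$. Let $(\xi_{ij})_{i<j}$ be independent copies of $\xi$, put $\xi_{ji}=\xi_{ij}$ and $\xi_{ii}=0$, and set
\[
A_{ij}=\xi_{ij}/\sqrt N,\qquad \Omega_{ij}=\omega(\xi_{ij})/N .
\]
\item[(2)] Deterministic entire functions $f_1,f_2,\dots$, real on $\R$ and possibly depending on $N$, which are \textbf{normalized}: $\E f_t(Z)^2=1$. We put $f_0(z)=z$ and $f_{-1}=0$.
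\item[(3)] A vector $x^0$, independent of $A$, with independent and uniformly sub-Gaussian entries satisfying $\E(x_i^0)^2=1$. The all-ones vector $\one_N$ is allowed.
\end{itemize}
\end{defn}

The iterates are
\begin{equation}\label{eq:amp}
x_i^{t+1}=\sum_{j}A_{ij}f_t(x_j^t)-f_{t-1}(x_i^{t-1})\sum_j\Omega_{ij}f_t'(x_j^t).
\end{equation}
The choice $\omega=1$ gives the usual empirical Onsager coefficient. The choice $\omega(z)=z^2$ gives the algorithm of \cite{BLM15,Kog25}.

For normalized $f_t$, state evolution predicts the law $\mathcal N(0,1)$ at every time. Normalization is no restriction for nonzero polynomials. Indeed, if $\tau_1=1$ and $\tau_{t+1}^2=\E f_t(\tau_tZ)^2$, then $x^t/\tau_t$ satisfies \eqref{eq:amp} with the normalized functions $f_t(\tau_tz)/\tau_{t+1}$.

We say that \emph{state evolution holds with exponent $c>0$} if, for every fixed $\psi\in C^1(\R)$ whose derivative has polynomial growth, and all large $N$,
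\[
\Prob\left(\max_{1\le t\le c\log N/\log\log N}\Big|\frac1N\sum_i\psi(x_i^t)-\E\psi(Z)\Big|>N^{-c}\right)\le N^{-c}.
\]

\begin{defn}[Order]\label{def:order}
For $r\ge2$ let
\[
\kappa_r=\E\xi^r-(r-1)\E[\omega(\xi)\xi^{r-2}],
\]
so that $\kappa_2=0$. The \textbf{order} $k\in\{3,4,\dots,\infty\}$ of the instance is the least $r$ with $\kappa_r\ne0$. Put
\[
\beta_k=\frac{k-2}{2(k-1)},\qquad\beta_\infty=\frac12,\qquad
B(\delta)=\int_0^\delta\arccosh\frac1{\sqrt{2s}}\,ds ,
\]
and let $\delta_k\in(0,1/2]$ be the solution of $B(\delta_k)=\beta_k$.
\end{defn}

Differentiating both sides shows that
\begin{equation}\label{eq:B}
B\big(2p(1-p)\big)=p+p(1-p)\log\frac{1-p}{p},\qquad 0<p\le\frac12 .
\end{equation}
Hence $B$ is an increasing bijection of $[0,1/2]$, and $\delta_k$ is well defined. We can now state the main result.

\begin{thm}\label{thm:degree}
Let $\xi$ and $\omega$ be as in Definition~\ref{def:instance}, with order $k$, and fix $\delta>0$.
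\begin{itemize}
\item[(a)] If $\delta<\delta_k$, there is $c>0$ such that state evolution holds with exponent $c$ whenever all $f_t$ are normalized polynomials of degree at most $\delta\log N$.
\item[(b)] If $k<\infty$ and $\delta>\delta_k$, there are $c>0$ and normalized polynomials $f_1,f_2,f_3$ of degree at most $\delta\log N$ with the following property. For $x^0=\one_N$, with probability tending to one, at least $cN$ coordinates of the iterate $x^4$ exceed $\exp(c\log^2N)$ in absolute value.
\item[(c)] If $\delta>\delta_\infty=1/2$, there is a normalized polynomial $f_1$ of degree at most $\delta\log N$ such that, for $x^0=\one_N$, the iterate $x^2$ satisfies $\|x^2\|_2/\sqrt N\to0$ in probability.
\end{itemize}
In (b) and (c), all monomial coefficients lie in $[-2,2]$ for large $N$.
\end{thm}

In particular the counterexamples satisfy \cite[Assumption 1.2]{Kog25}. If $\omega=1$, then $k$ is the index of the first nonzero cumulant of $\xi$ beyond the variance, so only the Gaussian law has $k=\infty$. If $\omega(z)=z^2$, then $\kappa_r=(2-r)\E\xi^r$, so $k$ is $3$ or $4$. This gives the following thresholds.
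\begin{center}
\smallskip
\begin{tabular}{l|c|c}
Entry law & $\omega=1$ & $\omega(z)=z^2$\\ \hline
$\E\xi^3\ne0$ & $\delta_3=0.139\ldots$ & $\delta_3=0.139\ldots$\\
Rademacher & $\delta_4=0.214\ldots$ & $\delta_4=0.214\ldots$\\
Gaussian & $\delta_\infty=0.5$ & $\delta_4=0.214\ldots$
\end{tabular}
\smallskip
\end{center}
If $\xi$ has a Stein kernel \cite{Ste86} of polynomial growth, then taking $\omega$ to be that kernel restores the threshold $1/2$. For $\xi$ uniform on $[-\sqrt3,\sqrt3]$, the kernel is $\omega(z)=(3-z^2)/2$.

The same transition occurs for nonlinearities that do not depend on $N$.

\begin{thm}\label{thm:fixed}
Consider an AMP instance of order $k$, and fix $0<\mu<1/4$.
\begin{itemize}
\item[(a)] Suppose that $\mu<\beta_k/2$, and that $|f_t(z)|\le Me^{\mu(\operatorname{Re}z)^2}$ for $|\operatorname{Im}z|\le1$, with $M$ independent of $t$ and $N$. Then state evolution holds with some exponent $c>0$.
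\item[(b)] Suppose that $\mu>\beta_k/2$. Let $f_1=f_3$ and $f_2$ be the normalized positive multiples of $e^{\mu z^2}$ and $z^{k-1}$, respectively. Then the conclusion of Theorem~\ref{thm:degree}(b) about $x^4$ holds.
\end{itemize}
\end{thm}

For example, take $\omega=1$, $x^0=\one_N$, $f_1=f_3\propto e^{z^2/5}$ and $f_2\propto z^3$. The empirical law of $x^4$ tends to $\mathcal N(0,1)$ for Gaussian entries. For Rademacher entries, a positive fraction of its mass escapes to infinity.

\begin{remark}
Our results concern convergence in probability, as in \cite[Theorem 1.4]{Kog25}. We make no claim about the expected moments in \cite[Theorem 1.3]{Kog25}. For bounded degree, the horizon $c\log N$ stated there is longer than ours. The proofs of the two parts (a) apply unchanged to independent, uniformly sub-Gaussian entries with different laws, provided each law satisfies Definition~\ref{def:instance}(1) and has order at least $k$.
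\end{remark}

\section{Growth of the Nonlinearities}\label{sec:growth}

Write $L=\log N$. All estimates are for large $N$. The notation $a\prec b$, or $a=O_\prec(b)$, means $|a|\le L^Cb$ for a constant $C$ that does not depend on $N$, on the time, or on any index. We first explain where $\beta_k$ comes from. The example is motivation and is not used in the proofs.

\subsection*{Example: What the Onsager Term Leaves Behind}
Ignore normalization, and take $x^0=\one_N$, $f_1(z)=z^3$ and $\omega(z)=z^2$. With $y_j=x_j^1-A_{ij}$,
\[
x_i^2=\sum_jA_{ij}y_j^3-\sum_j\big(3A_{ij}^3y_j+2A_{ij}^4\big).
\]
The first sum is the sum over non-backtracking trees. The second shows that the tree expansion in \cite[Lemma 2.2]{Kog25} holds only up to a remainder, which is negligible for fixed degree and time.

In general, suppose that coordinate $i$ sends the value $u=\theta\sqrt N$. This shifts coordinate $j$ by $\theta\xi_{ij}$. The mean response at $i$ is a sum of $N$ terms of the form
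\[
\frac1{\sqrt N}\,\E\big[\xi f(y+\theta\xi)-\theta\omega(\xi)f'(y+\theta\xi)\big]
\approx\frac{\kappa_kf^{(k-1)}(y)}{(k-1)!}\cdot\frac{\theta^{k-1}}{\sqrt N}.
\]
The total has size $\sqrt N\theta^{k-1}=(u/N^{\beta_k})^{k-1}$. What matters is therefore whether some coordinate sends a value larger than $N^{\beta_k}$.

\subsection{Height and degree}
For $0<\beta\le1$ and real $x$, let
\[
w_\beta(x)=\min\{e^{x^2/4},N^\beta\}.
\]
We often use that $\log w_\beta$ is $\sqrt L$-Lipschitz.

\begin{defn}\label{def:height}
Let $0<\alpha<1/2$. A normalized entire function $f$, real on $\R$, has \textbf{height} $\alpha$ if
\[
|f(x+\mathrm iy)|\le L\big(w_\alpha(x)+e^{\alpha x^2/2}\big)\qquad\text{for }x\in\R,\ |y|\le2/L .
\]
\end{defn}

Both positive results follow from the next theorem, which is proved in Sections~\ref{sec:pinned} and~\ref{sec:se}.

\begin{thm}\label{thm:height}
Consider an AMP instance of order $k$ in which all $f_t$ have a fixed height $\alpha<\beta_k$. Then state evolution holds with an exponent $c>0$ depending only on $\alpha$, $\xi$ and $\omega$.
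\end{thm}

Let $h_n$ be the orthonormal Hermite polynomials for $\mathcal N(0,1)$. For $z=x+\mathrm iy$ and $0<r<1$, Mehler's formula gives
\begin{equation}\label{eq:mehler}
\sum_{n\ge0}r^n|h_n(z)|^2=\frac1{\sqrt{1-r^2}}\exp\Big(\frac{r}{1+r}x^2+\frac r{1-r}y^2\Big).
\end{equation}
The exponent in the next lemma is the classical Plancherel--Rotach exponent \cite{Sze75}. We include a short proof.

\begin{lem}\label{lem:hermite}
Let $0<\delta<1/2$ and $D=\lfloor\delta L\rfloor$.
\begin{itemize}
\item[(a)] Every normalized polynomial of degree at most $D$ has height $B(\delta)$.
\item[(b)] For every $\nu>0$ there is $\eta\in(0,1)$ such that $h_D(x)\ge N^{B(\delta)-\nu}$ for all $x\ge\sqrt{2(1-\eta)L}$.
\end{itemize}
\end{lem}

\begin{proof}
(a) By Cauchy--Schwarz, $|f(z)|^2\le\sum_{n\le D}|h_n(z)|^2$, which is at most $r^{-D}$ times \eqref{eq:mehler}. Let $|y|\le2/L$. Taking $r=1-1/L$ gives $|f(z)|\le CL^{1/4}e^{x^2/4}$. Next write $\delta=2p(1-p)$ with $p<1/2$, and take $r=p/(1-p)$. With $\alpha=B(\delta)\ge p$, identity \eqref{eq:B} gives
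\[
|f(z)|\le CN^{\alpha-p}e^{px^2/2}\le C\max\{N^\alpha,e^{\alpha x^2/2}\}.
\]
The two bounds together prove (a).

(b) Let $x\ge2\sqrt D$. By the three-term recurrence, the ratios $r_n=\sqrt n\,h_n(x)/h_{n-1}(x)$ satisfy $r_1=x$ and $r_{n+1}=x-n/r_n$. For $n\le D$ let $\lambda_n=(x+\sqrt{x^2-4n})/2$. If $n<D$ and $r_n\ge\lambda_n$, then $r_{n+1}\ge x-n/\lambda_n=\lambda_n\ge\lambda_{n+1}$. By induction,
\[
\log h_D(x)\ge\sum_{n=1}^D\log\frac{\lambda_n}{\sqrt n}=\sum_{n=1}^D\arccosh\frac{x}{2\sqrt n}.
\]
The right side increases with $x$. At $x^2=2(1-\eta)L$ it is a Riemann sum equal to $L(1-\eta)B(\delta/(1-\eta))+o(L)$. Now take $\eta$ small.
\end{proof}

\subsection{A cutoff and a weighted central limit theorem}

\begin{lem}\label{lem:cutoff}
Let $0<\alpha<\beta<1/2$. Choose $\epsilon\in(0,1)$ with $\alpha(1+\epsilon)<\beta$, and put $R=\sqrt{2(1+\epsilon)L}$. For every $f$ of height $\alpha$ there is an entire function $g$, real on $\R$, such that:
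\begin{itemize}
\item[(i)] for each fixed $r\ge0$, $g^{(r)}(z)\prec w_\beta(x)$ whenever $x\in\R$ and $|z-x|\le1/L$;
\item[(ii)] $|g-f|+|g'-f'|\le e^{-L^2/3}$ on $[-R-1,R+1]$;
\item[(iii)] $|\E g(Z)^2-1|\le N^{2\beta-1}$.
\end{itemize}
The function $f$ itself satisfies (i) for $|x|\le R+2$.
\end{lem}

\begin{proof}
Let $g=f\chi$, where
\[
\chi(z)=\frac L{\sqrt{2\pi}}\int_{-R-2}^{R+2}e^{-L^2(z-s)^2/2}\,ds .
\]
Then $0\le\chi(x)\le1$, and $|\chi(x+\mathrm iy)|\le e^2\chi(x)$ for $|y|\le2/L$. If $|x|\le R+3$, then $e^{\alpha x^2/2}\le w_\beta(x)$. If $|x|\ge R+3$, then $\chi(x)\le e^{-L^2(|x|-R-2)^2/2}\le e^{-x^2/4}$. Thus $|g(x+\mathrm iy)|\le CLw_\beta(x)$ for $|y|\le2/L$, and the same holds for $f$ when $|x|\le R+3$. Cauchy's estimate on discs of radius $1/L$ gives (i) and the last assertion.

On $[-R-1,R+1]$ we have $|1-\chi|+|\chi'|\le CLe^{-L^2/2}$ and $|f|+|f'|\le N$, which gives (ii). Part (iii) follows from (ii) and
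\[
\E\big[f(Z)^2;|Z|>R\big]\le4L^2\,\E\big[e^{\alpha Z^2};|Z|>\sqrt{2L}\big]\le CL^2N^{2\alpha-1}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:clt}
Let $X=\sum_{j\le N}a_j\xi_j$, where the $\xi_j$ are independent copies of $\xi$ and the $a_j$ are real. Suppose that $\max_j|a_j|\le\rho\le L^{-2}$, and that $q=\sum_ja_j^2$ satisfies $|q-1|\le1/L$. Let $w=w_\beta$ with $\beta\le1$.
\begin{itemize}
\item[(a)] $\Prob(|X|>y)\le Ce^{-y^2/2}$ for $0\le y\le2\sqrt L$, and $\E w(X)^2\le CL$.
\item[(b)] If $\psi$ is locally Lipschitz and $|\psi|+|\psi'|\le w^2$ almost everywhere, then
\[
|\E\psi(X)-\E\psi(Z)|\le CL^2\big(\rho^{1/3}+|q-1|\big).
\]
\end{itemize}
\end{lem}

\begin{proof}
For $|s|\le1$ we have $\log\E e^{s\xi}\le s^2/2+C|s|^3$. Hence $\log\E e^{\lambda X}\le\lambda^2/2+C$ for $|\lambda|\le2\sqrt L$. This gives the tail bound, and then
\[
\E w(X)^2=1+\int_0^{2\sqrt{\beta L}}ye^{y^2/2}\,\Prob(|X|>y)\,dy\le CL .
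\]
The same proof works if some of the $\xi_j$ are replaced by independent standard Gaussians or by zero.

For (b), convolve $\psi$ with a smooth compactly supported bump of width $h=\rho^{1/3}\le L^{-1/2}$. The result $\psi_h$ satisfies $|\psi_h-\psi|\le Chw^2$ and $|\psi_h'''|\le Ch^{-2}w^2$. Replace the $\xi_j$ by Gaussians one at a time. By Taylor's theorem, part (a), and the bound $w(x+y)\le w(x)e^{\sqrt L|y|}$, the $j$th replacement changes the mean of $\psi_h$ by at most $CLh^{-2}|a_j|^3$. Summing gives $|\E\psi(X)-\E\psi(\sqrt qZ)|\le CL\rho^{1/3}$. Finally, for $\tau$ between $1$ and $\sqrt q$,
\[
\Big|\frac d{d\tau}\E\psi(\tau Z)\Big|\le L\,\E w(\tau Z)^2+N^2\,\E\big[|Z|;|Z|>L\big]\le CL^2.\qedhere
\]
\end{proof}

\section{Pinned AMP Iterates}\label{sec:pinned}

We begin the proof of Theorem~\ref{thm:height} with some reductions, which stay in force through Section~\ref{sec:se}. The proof uses only that $\kappa_r=0$ for $r<k$, so we may assume that $k$ is finite. Fix $\beta\in(\alpha,\beta_k)$, and put $w=w_\beta$ and $\gamma=(\beta_k-\beta)/2$.

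With probability $1-O(N^{-1/3})$,
\begin{equation}\label{eq:init}
\|x^0\|_\infty\le L,\qquad\big|N^{-1}\|x^0\|_2^2-1\big|\le N^{-1/3}.
\end{equation}
We fix such an $x^0$. We also condition every entry on $|\xi_{ij}|\le L$. This preserves independence and changes the law of the matrix by $e^{-cL^2}$ in total variation. For the conditioned law, $\E\xi$ and $\kappa_2,\dots,\kappa_{k-1}$ are $O(e^{-cL^2})$. By the total variation bound, Lemma~\ref{lem:clt} remains valid. Finally, we replace each $f_t$, $t\ge1$, by the function $g_t$ of Lemma~\ref{lem:cutoff}, and keep the notation $x^t$ for the iterates. This last change is undone at the end of Section~\ref{sec:se}.

Let $K$ be a constant to be fixed in Proposition~\ref{prop:rigid}, and let $0<c_1\le\gamma/K$. Set
\[
T=\lfloor c_1L/\log L\rfloor,\qquad W_t=N^{\beta_k}L^{-Kt},\qquad n_t=2(T-t)+2 .
\]
Then $N^{\beta+\gamma}\le W_t\le N^{\beta_k}$ for $0\le t\le T$. So $W_t$ is larger than $N^\beta$, and smaller than $\sqrt N$, by a power of $N$.

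\begin{defn}[Pinned iterates]
Let $S\subset[N]$, and let $\zeta=(\zeta_j^s)_{j\in S,\,0\le s\le T}$ with $\zeta_j^s\in\mathbb C^2$. The \textbf{pinned iterates} $x^s(S,\zeta)$ are defined for all $i\in[N]$ by
\begin{equation}\label{eq:pinned}
x_i^{s+1}(S,\zeta)=\sum_j\big(A_{ij}u_j^s-\Omega_{ij}v_j^su_i^{s-1}\big),\qquad u^{-1}=0,
\end{equation}
where the \textbf{messages} are
\[
(u_j^s,v_j^s)=\begin{cases}
\zeta_j^s,& j\in S,\\
(x_j^0,0),& j\notin S,\ s=0,\\
\big(g_s(x_j^s(S,\zeta)),\,g_s'(x_j^s(S,\zeta))\big),& j\notin S,\ s\ge1 .
\end{cases}
\]
We write $\|\zeta\|$ for the largest modulus of an entry of $\zeta$.
\end{defn}

The pinned iterates are entire functions of $\zeta$, and $S=\emptyset$ gives $x^s$. Two properties follow directly from \eqref{eq:pinned}.
\begin{itemize}
\item[(P1)] The iterate at time $s$ depends only on messages from earlier times. It is unchanged if a further coordinate is pinned to the messages that it sends anyway before time $s$. When we do this, we set its later messages to zero.
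\item[(P2)] If $i,j\in S$, then no message depends on $\xi_{ij}$. This entry affects only the coordinates $i$ and $j$, through one term of \eqref{eq:pinned} in each.
\end{itemize}
We use Cauchy's estimate in the following form. If $F$ is entire and $|F|\le M$ on $\{\|\zeta\|\le W\}$, then
\begin{equation}\label{eq:cauchy}
|F(\zeta)-F(\zeta')|\le\frac{2M}{W}\|\zeta-\zeta'\|\qquad\text{for }\|\zeta\|,\|\zeta'\|\le W/2 .
\end{equation}

\begin{defn}[Rigidity]
For $1\le t\le T$, let $\mathcal R_t$ be the event that
\[
\|x^s(S,\zeta)-x^s\|_\infty\le L^{-2}\qquad\text{whenever }1\le s\le t,\ |S|\le n_s,\ \|\zeta\|\le W_s .
\]
\end{defn}

For a given $t$, write $w_j=\max_{1\le s\le t}w(x_j^s)\in[1,N^\beta]$. On $\mathcal R_t$, for $|S|\le n_t$ and $s\le t$, Lemma~\ref{lem:cutoff}(i) and \eqref{eq:cauchy} give
\begin{align}
|u_j^s|+|v_j^s|&\prec w_j&&\text{if }j\notin S,\ \|\zeta\|\le W_t,\label{eq:messages}\\
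\|x^s(S,\zeta)-x^s(S,\zeta')\|_\infty&\le\|\zeta-\zeta'\|/W_t&&\text{if }\|\zeta\|,\|\zeta'\|\le W_t/2.\label{eq:lipschitz}
\end{align}

\subsection{The influence of one entry}
The next lemma is deterministic. It assumes rigidity for the original matrix only.

\begin{lem}\label{lem:entry}
Suppose that $\mathcal R_t$ holds. Let $|S|<n_t$, $\|\zeta\|\le W_t/2$, $i\in S$ and $j\notin S$. Replace $\xi_{ij}=\xi_{ji}$ by any $\tilde\xi\in[-L,L]$, and let $y^s$ and $\tilde y^s$ be the iterates pinned at $(S,\zeta)$ before and after the replacement. Then, for $1\le s\le t$ and $m\notin\{i,j\}$,
\[
\tilde y_j^s-y_j^s-\frac{u_i^{s-1}}{\sqrt N}(\tilde\xi-\xi_{ij})\prec\frac{w_j}{\sqrt N},\qquad
\tilde y_m^s-y_m^s\prec\frac{w_j}{\sqrt N}.
\]
\end{lem}

\begin{proof}
We induct on $s$, with the hypothesis
\begin{equation}\label{eq:entryind}
|\tilde y_j^r-y_j^r|\le2LW_t/\sqrt N\qquad(1\le r<s).
\end{equation}
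Let $\eta$ and $\tilde\eta$ be the messages sent by $j$ before time $s$ in the two systems. By $\mathcal R_t$ and \eqref{eq:entryind}, both $y_j^r$ and $\tilde y_j^r$ are within $1/L$ of $x_j^r$. Lemma~\ref{lem:cutoff}(i) therefore gives
\[
\|\eta\|+\|\tilde\eta\|\prec w_j,\qquad\|\eta-\tilde\eta\|\prec w_jW_t/\sqrt N .
\]
In particular $\|\eta\|,\|\tilde\eta\|\le W_t/2$. By (P1), $y^s$ is the iterate of the original matrix with $S\cup\{j\}$ pinned at $(\zeta,\eta)$. Likewise, $\tilde y^s$ is the iterate of the new matrix with $S\cup\{j\}$ pinned at $(\zeta,\tilde\eta)$.

First change $\eta$ to $\tilde\eta$, keeping the original matrix. By \eqref{eq:lipschitz}, each coordinate moves by $O_\prec(w_j/\sqrt N)$. Then change the matrix. By (P2), the coordinates $m\notin\{i,j\}$ do not move, and coordinate $j$ moves by
\[
\frac{u_i^{s-1}}{\sqrt N}(\tilde\xi-\xi_{ij})-\frac{\omega(\tilde\xi)-\omega(\xi_{ij})}{N}\,v_i^{s-1}\tilde u_j^{s-2}.
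\]
The last term is $O_\prec(W_tw_j/N)$, and $W_t\le\sqrt N$. This proves both estimates at time $s$, with exponents independent of $s$. Since $|u_i^{s-1}(\tilde\xi-\xi_{ij})|\le LW_t$ and $w_j\le N^{-\gamma}W_t$, it also proves \eqref{eq:entryind} for $r=s$.
\end{proof}

\subsection{A concentration inequality}
The next proof follows the dyadic decomposition of Bousquet, Klochkov and Zhivotovskiy \cite{BKZ20}, which builds on \cite{FV19}. We need a version with weights and an exceptional event. Given independent variables $\xi_1,\dots,\xi_n$, write $\E_I$ for integration over $(\xi_j)_{j\in I}$, and $\E_j=\E_{\{j\}}$.

\begin{lem}\label{lem:concentration}
Let $n\le N$, and let $Y_1,\dots,Y_n$ be measurable complex functions of $\xi_1,\dots,\xi_n$ with $|Y_j|\le1$. Let $a_j\in[0,1]$ be constants with $V=\sum_ja_j^2\ge1$. Suppose that, outside an event of probability $p$,
\begin{equation}\label{eq:three}
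|Y_j|\le a_j,\qquad|\E_jY_j|\le a_j^2,\qquad|Y_j-\E_mY_j|\le a_ja_m
\end{equation}
for all $j$ and all $m\ne j$. Then, for an absolute constant $C$ and all $\lambda\ge1$,
\[
\Prob\Big(\Big|\sum_jY_j\Big|>C\lambda VL\Big)\le CN^3(p+e^{-\lambda}).
\]
\end{lem}

\begin{proof}
Say that $U$ has \emph{type} $(a,\eta)$ if $\E(|U|-a)_+\le\eta$. Types add under sums and are preserved by conditional expectation. Suppose that $d_1,\dots,d_r$ are adapted to a filtration $(\mathcal F_m)$ and that $d_m$ has type $(b_m,\eta)$. Then
\begin{equation}\label{eq:azuma}
\sum_m\big(d_m-\E[d_m\mid\mathcal F_{m-1}]\big)\ \text{ has type }\ \big(C\sqrt\lambda\|b\|_2,\ 2r\eta+C\|b\|_2e^{-2\lambda}\big).
\end{equation}
To see this, split $d_m$ into its projection onto the disc of radius $b_m$ and a remainder of $L^1$ norm at most $\eta$. Then apply Azuma's inequality to the real and imaginary parts of the centered projections.

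Adding zero terms, we may assume that $n\le2N$ is a power of two. Put $p'=p+e^{-\lambda}$ and $V_I=\sum_{j\in I}a_j^2$. For a dyadic interval $I\ne[n]$ with sibling $J$, and for $j\in I$, let
\[
D_j^I=\E_{I\setminus\{j\}}(Y_j-\E_JY_j).
\]
Let also $D_j^{[n]}=\E_{[n]\setminus\{j\}}Y_j$. The sum $\sum_{I\ni j}D_j^I$ telescopes to $Y_j$, so
\begin{equation}\label{eq:dyadic}
\sum_jY_j=\sum_j\E_jY_j+\sum_I\sum_{j\in I}\big(D_j^I-\E_jD_j^I\big).
\end{equation}

Fix $I\ne[n]$. Condition on the variables outside $J$ and reveal those in $J$ one at a time. This writes $Y_j-\E_JY_j$ as a sum of martingale differences indexed by $m\in J$. Each is a conditional expectation of $Y_j-\E_mY_j$, so it has type $(a_ja_m,2p)$. By \eqref{eq:azuma}, $D_j^I$ has type $(Ca_j\sqrt{\lambda V_J},CNp')$.

Given the variables outside $I$, each $D_j^I$ depends on $\xi_j$ alone. A second use of \eqref{eq:azuma} shows that the inner sum in \eqref{eq:dyadic} has type $(C\lambda\sqrt{V_IV_J},CN^2p')$. For $I=[n]$ the same argument gives type $(C\sqrt{\lambda V},CNp')$, because $D_j^{[n]}$ has type $(a_j,p)$. The first sum in \eqref{eq:dyadic} has type $(V,2Np)$.

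There are at most $4N$ intervals and $O(L)$ levels, and $\sum_I\sqrt{V_IV_J}\le V$ on each level. Hence $\sum_jY_j$ has type $(C\lambda VL,CN^3p')$. Markov's inequality completes the proof.
\end{proof}

\subsection{Propagation of rigidity}
For $s\ge1$ and $|S|\le2$, define
\[
\Lambda_s=\frac1N\sum_jw(x_j^s)^2,\qquad\Lambda_s^S=\frac1N\sum_{j\notin S}w\big(x_j^s(S,0)\big)^2 .
\]
For $j\notin S$, the variable $x_j^s(S,0)$ is real and does not depend on the rows in $S$. Let $M_t=3L-2t\in[L,3L]$. Let $\mathcal H_t$ be the event that, for every $1\le r\le t$, the following implication is true:
\[
\Lambda_s\le M_r\text{ for all }1\le s<r\quad\Longrightarrow\quad\mathcal R_r .
\]

\begin{lem}\label{lem:transfer}
Let $|S|\le2$.
\begin{itemize}
\item[(a)] On $\mathcal R_s$, if $\min\{\Lambda_s,\Lambda_s^S\}\le3L$, then $|\Lambda_s-\Lambda_s^S|\le1$.
\item[(b)] On $\mathcal H_t$, if $\Lambda_s^S\le M_t-1$ for all $s\le t$, then $\mathcal R_t$ holds.
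\end{itemize}
\end{lem}

\begin{proof}
On $\mathcal R_s$, the logarithms of corresponding terms of $\Lambda_s$ and $\Lambda_s^S$ differ by at most $2L^{-3/2}$. The terms with $j\in S$ contribute at most $2N^{2\beta-1}$. This gives (a). For (b), induct on $r\le t$. If $\Lambda_s\le M_t\le M_r$ for all $s<r$, then $\mathcal R_r$ holds, and (a) gives $\Lambda_r\le M_t$.
\end{proof}

\begin{prop}\label{prop:rigid}
If $K$ is a sufficiently large constant, then $\Prob(\mathcal H_T^c)\le e^{-L^4}$.
\end{prop}

\begin{proof}
Let $p_t=\Prob(\mathcal H_t^c)$. For $|S|\le n_1$ and $\|\zeta\|\le W_1$,
\[
x_i^1(S,\zeta)-x_i^1=\sum_{j\in S}A_{ij}(u_j^0-x_j^0)\prec W_1/\sqrt N .
\]
Thus $\mathcal R_1$ always holds, and $p_1=0$. Now let $1\le t<T$.

\smallskip
\emph{Step 1: The terms of one pinned coordinate.}
Fix $S$ with $|S|<n_t$, an index $i\in S$, and $\zeta$ with $\|\zeta\|\le W_t/2$. The number $\theta=u_i^{t-1}/\sqrt N$ is deterministic, and the definition of $\beta_k$ gives
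\begin{equation}\label{eq:theta}
|\theta|^{k-1}\le N^{-1/2}.
\end{equation}
The terms $j\in S$ contribute at most $1$ in modulus to $x_i^{t+1}(S,\zeta)$. With $y_j=x_j^t(S,\zeta)$, the other terms are
\[
Y_j=\frac1{\sqrt N}\big(\xi_{ij}g_t(y_j)-\theta\omega(\xi_{ij})g_t'(y_j)\big),\qquad j\notin S .
\]
We regard them as functions of $(\xi_{im})_{m\notin S}$, and write $\E_m$ for integration over $\xi_{im}$.

Suppose that $\mathcal R_t$ holds. By Lemma~\ref{lem:entry}, $y_j$ stays within $1/L$ of $x_j^t$ when any one of these entries is changed. Hence $Y_j\prec w_j/\sqrt N$, both before and after the change. Changing $\xi_{im}$ with $m\ne j$ moves $y_j$ by $O_\prec(w_m/\sqrt N)$, so
\[
Y_j-\E_mY_j\prec w_jw_m/N .
\]
Changing $\xi_{ij}$ to $\tilde\xi$ moves $y_j$ to $y+\theta\tilde\xi+O_\prec(w_j/\sqrt N)$, where $y=y_j-\theta\xi_{ij}$ does not depend on $\tilde\xi$. Expand around $y$ and integrate over $\tilde\xi$. This gives
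\[
\sqrt N\,\E_jY_j=g_t(y)\E\xi+\sum_{r=1}^{k-2}\frac{\theta^rg_t^{(r)}(y)}{r!}\kappa_{r+1}
+O_\prec\Big(w_j|\theta|^{k-1}+\frac{w_j^2}{\sqrt N}\Big).
\]
Here $\E\xi$ and the $\kappa_{r+1}$ are $O(e^{-cL^2})$. By \eqref{eq:theta}, we conclude that $\E_jY_j\prec w_j^2/N$.

\smallskip
\emph{Step 2: Concentration.}
The event and the weights
\[
\mathcal C_i=\{\Lambda_s^{\{i\}}\le M_t-1\text{ for all }s\le t\},\qquad
\bar w_j=\max_{1\le s\le t}w\big(x_j^s(\{i\},0)\big)\quad(j\ne i)
\]
do not depend on row $i$. On $\mathcal R_t$ we have $w_j\le2\bar w_j$. Put $a_j=L^C\bar w_j/\sqrt N\le1$, for a large constant $C$. By Step 1, on $\mathcal R_t$ the functions $Y_j\one\{|Y_j|\le1\}$ agree with $Y_j$ and satisfy \eqref{eq:three}. On $\mathcal C_i$ we have $1\le\sum_{j\notin S}a_j^2\le3L^{2C+2}$.

Condition on all entries other than $(\xi_{im})_{m\notin S}$. On $\mathcal C_i$, apply Lemma~\ref{lem:concentration} with $\lambda=L^5$ and with $p$ the conditional probability of $\mathcal R_t^c$. Lemma~\ref{lem:transfer}(b) gives $\Prob(\mathcal C_i\setminus\mathcal R_t)\le p_t$. Averaging, we obtain
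\begin{equation}\label{eq:onepoint}
\Prob\big(\mathcal C_i\cap\mathcal R_t\cap\{|x_i^{t+1}(S,\zeta)|>L^{K_0}\}\big)\le CN^3\big(p_t+e^{-L^5}\big).
\end{equation}
The constant $K_0$ does not depend on $t$. It also does not depend on $K$, since we used only $N^{\beta+\gamma}\le W_t\le N^{\beta_k}$. We take $K\ge K_0+3$.

\smallskip
\emph{Step 3: All pinnings at once.}
Let $\mathcal E=\mathcal H_t\cap\{\Lambda_s\le M_{t+1}\text{ for all }s\le t\}$. On $\mathcal E$, the event $\mathcal R_t$ holds, and so does every $\mathcal C_i$, by Lemma~\ref{lem:transfer}(a). By \eqref{eq:messages}, we also have the crude bound $|x_i^{t+1}(S,\zeta)|\le N^2$ for $|S|\le n_t$ and $\|\zeta\|\le W_t$.

For each $S$, take a net of mesh $W_tN^{-3}$ in $\{\|\zeta\|\le W_t/2\}$. Since $|S|=O(L)$ and $\zeta$ has $O(L^2)$ entries, there are at most $e^{CL^3}$ triples $(S,i,\zeta)$ with $\zeta$ in the net. Apply \eqref{eq:onepoint} to each triple, and \eqref{eq:cauchy} between net points. Outside a subset of $\mathcal E$ of probability $e^{CL^3}(p_t+e^{-L^5})$, we get on $\mathcal E$ that
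\begin{equation}\label{eq:uniform}
|x_i^{t+1}(S,\zeta)|\le2L^{K_0}\qquad\text{for all }|S|<n_t,\ i\in S,\ \|\zeta\|\le W_t/2 .
\end{equation}

Assume \eqref{eq:uniform}, and let $|S|\le n_{t+1}=n_t-2$. The same bound then holds for $i\notin S$. Indeed, by (P1) we may pin $i$ to its own messages, which are at most $W_t/2$ by \eqref{eq:messages}. Let $\zeta^*$ consist of the messages sent by $S$ up to time $t$ in the unpinned iteration. Then $\|\zeta^*\|\le W_{t+1}$ and $x^{t+1}(S,\zeta^*)=x^{t+1}$. For $\|\zeta\|\le W_{t+1}$, estimate \eqref{eq:cauchy} gives
\[
\|x^{t+1}(S,\zeta)-x^{t+1}\|_\infty\le16L^{K_0}W_{t+1}/W_t\le L^{-2}.
\]
So $\mathcal R_{t+1}$ holds.

Since $\mathcal H_t\setminus\mathcal H_{t+1}=\mathcal E\setminus\mathcal R_{t+1}$, we have shown that $p_{t+1}\le p_t+e^{CL^3}(p_t+e^{-L^5})$. As $T\le L$, this gives $p_T\le e^{-L^4}$.
\end{proof}

\section{State Evolution below the Threshold}\label{sec:se}

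Proposition~\ref{prop:rigid} gives rigidity for as long as the averages $\Lambda_s$ stay small. Conversely, rigidity makes any two coordinates close to conditionally independent sums, which controls the next average. We combine these facts in a second moment estimate.

Let $q_0=\|x^0\|_2^2/N$, and $q_s=N^{-1}\sum_jg_s(x_j^s)^2$ for $s\ge1$. Let $\varphi$ equal $1$ on $[0,1/4]$, equal $0$ on $[1/2,\infty)$, and be linear in between. Define
\[
\Gamma_t=\prod_{s=1}^t\varphi\big(L|q_s-1|\big)\,\varphi(\Lambda_s/L),\qquad e_t=\E\big[\Gamma_t(q_t-1)^2\big],\qquad\rho=N^{-\gamma/2},
\]
with $\Gamma_0=1$. Note that $N^{\beta-1/2}\le\rho^4$. Let $R$ and $\epsilon$ be as in Lemma~\ref{lem:cutoff}.

\begin{prop}\label{prop:second}
Let $0\le t<T$, and let $\psi$ be locally Lipschitz with $|\psi|+|\psi'|\le w^2$ almost everywhere. Then
\[
\E\Big[\Gamma_t\Big(\frac1N\sum_i\psi(x_i^{t+1})-\E\psi(Z)\Big)^2\Big]\prec e_t+\rho^{2/3}.
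\]
Moreover, $\Prob(\Gamma_t>0,\ \|x^{t+1}\|_\infty>R)\le CN^{-\epsilon}$.
\end{prop}

\begin{proof}
Direct integration gives $\E w(Z)^2\le C\sqrt L$. So $\psi_0=\psi-\E\psi(Z)$ satisfies $|\psi_0|+|\psi_0'|\prec w^2$.

Fix $i\ne j$ and let $S=\{i,j\}$. Use bars for the system pinned at $(S,0)$, and omit the indices in $S$ from the sums defining $\bar q_s$, $\bar\Lambda_s=\Lambda_s^S$ and $\bar\Gamma_t$. These quantities do not depend on rows $i$ and $j$. By \eqref{eq:pinned},
\[
X_i:=\bar x_i^{t+1}=\frac1{\sqrt N}\sum_{m\notin S}\xi_{im}\bar u_m^t,
\]
and similarly for $X_j$. Given the entries outside rows and columns $i$ and $j$, these two sums are independent. Their coefficients are at most $\rho$ in modulus, and the squares of the coefficients sum to $\bar q_t$. Thus Lemma~\ref{lem:clt} applies conditionally on the event $\mathcal C=\{|\bar q_t-1|\le1/L\}$, which contains $\{\bar\Gamma_t>0\}$.

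Suppose that $\mathcal H_T$ holds and $\Gamma_t+\bar\Gamma_t>0$. Then either all $\Lambda_s$ or all $\bar\Lambda_s$ with $s\le t$ are at most $L/2$. By Lemma~\ref{lem:transfer} and the definition of $\mathcal H_T$, both families are at most $L$, and $\mathcal R_{t+1}$ holds. Apply \eqref{eq:lipschitz} to $\zeta=0$ and to the unpinned messages of $S$, which are $O_\prec(N^\beta)$. This gives
\[
\|\bar x^s-x^s\|_\infty\le\rho\qquad(1\le s\le t+1).
\]
Consequently $q_s-\bar q_s\prec\rho$ and $\Lambda_s-\bar\Lambda_s\prec\rho$ for $s\le t$. Hence $\Gamma_t-\bar\Gamma_t\prec\rho$, and $\mathcal C$ holds. Therefore, on the whole probability space,
\[
\Gamma_t\psi_0(x_i^{t+1})\psi_0(x_j^{t+1})-\bar\Gamma_t\psi_0(X_i)\psi_0(X_j)
\prec\rho\,\one_{\mathcal C}\,w(X_i)^2w(X_j)^2+N^2\one_{\mathcal H_T^c}.
\]
By Lemma~\ref{lem:clt}(a) and Proposition~\ref{prop:rigid}, the right side has expectation $O_\prec(\rho)$. The same comparison gives $\E[\bar\Gamma_t(\bar q_t-1)^2]=e_t+O_\prec(\rho)$. Conditional independence and Lemma~\ref{lem:clt}(b) now give
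\[
\E\big[\Gamma_t\psi_0(x_i^{t+1})\psi_0(x_j^{t+1})\big]\prec e_t+\rho^{2/3}.
\]
For the diagonal terms,
\[
\E\big[\Gamma_t\psi_0(x_i^{t+1})^2\big]\prec N^{2\beta}\,\E\big[\one_{\mathcal C}w(X_i)^2\big]+N^2\Prob(\mathcal H_T^c)\prec N^{2\beta}.
\]
Together they contribute $O_\prec(N^{2\beta-1})$, and the first claim follows.

Finally, Lemma~\ref{lem:clt}(a) gives
\[
\Prob\big(\Gamma_t>0,\ |x_i^{t+1}|>R\big)\le\Prob\big(\mathcal C\cap\{|X_i|>R-\rho\}\big)+e^{-L^4}\le CN^{-1-\epsilon}.
\]
Summing over $i$ proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:height}]
Apply Proposition~\ref{prop:second} to $L^{-C}g_{t+1}^2$. Since $\Gamma_{t+1}\le\Gamma_t$, Lemma~\ref{lem:cutoff}(iii) gives
\[
e_{t+1}\le L^{K_1}\big(e_t+\rho^{2/3}\big)
\]
for a constant $K_1$. By \eqref{eq:init}, $e_0\le\rho^{2/3}$, so $e_t\le(2L^{K_1})^t\rho^{2/3}$. Decreasing $c_1$ if necessary, we have $e_t\le\rho^{1/2}$ for all $t\le T$.

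Apply the proposition also to $w^2/(3\sqrt L)$, and recall that $\E w(Z)^2\le C\sqrt L$. Chebyshev's inequality gives
\[
\E(\Gamma_t-\Gamma_{t+1})\le\E\big[\Gamma_t;|q_{t+1}-1|>1/(4L)\big]+\E\big[\Gamma_t;\Lambda_{t+1}>L/4\big]\prec\rho^{1/2}.
\]
Summing over $t$ shows that $\Prob(\Gamma_T<1/2)\prec\rho^{1/2}$.

Now fix $\psi\in C^1(\R)$ whose derivative has polynomial growth. Let $\hat\psi$ be continuous, equal to $\psi$ on $[-R-1,R+1]$, and constant on each side of this interval. Then $|\hat\psi|+|\hat\psi'|$ is bounded by a power of $L$, and $\E\hat\psi(Z)=\E\psi(Z)+O(1/N)$. Apply Proposition~\ref{prop:second} and Chebyshev's inequality once more. With probability at least $1-\rho^{1/8}-N^{-\epsilon/2}$, for all $1\le t\le T$,
\begin{equation}\label{eq:final}
\|x^t\|_\infty\le R,\qquad\Big|\frac1N\sum_i\psi(x_i^t)-\E\psi(Z)\Big|\le2\rho^{1/8}.
\end{equation}

It remains to return from $g_t$ to $f_t$. Let $d_t$ be the largest difference between corresponding coordinates of the two iterations up to time $t$, so $d_1=0$. If \eqref{eq:final} holds and $d_t\le1$, then both iterations lie in $[-R-1,R+1]$ at times $1,\dots,t$. By Lemma~\ref{lem:cutoff}(i) and (ii),
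\[
d_{t+1}\le N^3\big(d_t+e^{-L^2/3}\big).
\]
Since $T=o(L)$, induction gives $d_T\le e^{-L^2/4}$. So the second bound in \eqref{eq:final} holds for the original iterates with $3\rho^{1/8}$ on the right. Adding the probabilities discarded at the start of Section~\ref{sec:pinned} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:degree}(a) and~\ref{thm:fixed}(a)]
In the first case, the $f_t$ have height $B(\delta)<\beta_k$ by Lemma~\ref{lem:hermite}(a). In the second, they have height $2\mu<\beta_k$. Apply Theorem~\ref{thm:height}.
\end{proof}

\begin{remark}
Fix $a>0$ and $\delta<\delta_k$. For degrees $L^a\le D\le\delta L$, our horizon has order $\log N/\log D$, which \cite[Remark 4]{Kog25} names as the expected one. This order cannot be improved. Take $f_t\propto z^D$ for $t\ge1$, and $x^0\sim\mathcal N(0,I_N)$. Then $x^t$ is homogeneous of degree $D^{t-1}$ in $x^0$. Multiplying $x^0$ by $1+1/N$ changes its law by $o(1)$ in total variation, but multiplies $x^t$ by at least $2$ once $D^{t-1}\ge N$. For such $t$, the quantity $\|x^t\|_2^2/N$ cannot tend to $1$ in probability.
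\end{remark}

\section{Counterexamples}\label{sec:counter}

We return to the original iteration \eqref{eq:amp}, with $x^0=\one_N$. Here ``with high probability'' means with probability tending to one, and we work on the event $\max_{i,j}|\xi_{ij}|\le L$. Let $\phi$ be a fixed Borel function of polynomial growth, and let the vector $b=(b_j)_{j\ne i}$ be independent of row $i$. Truncation at level $L$ and Hoeffding's inequality show that
\begin{equation}\label{eq:hoeffding}
\sum_{j\ne i}b_j\big(\phi(\xi_{ij})-\E\phi(\xi)\big)\prec\|b\|_2
\end{equation}
with probability at least $1-N^{-3}$. We use this bound $O(N^2)$ times, so we may assume that it holds in every case.

\subsection{The echo of a large coordinate}

\begin{prop}\label{prop:echo}
Let $k<\infty$ and $\alpha<\beta<1/2$. Suppose that $f_1$ has height $\alpha$, and that $f_2(z)=c_kz^{k-1}$ with $c_k=((2k-3)!!)^{-1/2}$. Put $\theta_i=f_1(x_i^1)/\sqrt N$. With high probability,
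\[
\max_i|\theta_i|\prec N^{\beta-1/2},\qquad\sum_i\theta_i^2\prec1,\qquad\|x^2\|_\infty\prec1,
\]
and for all $i$,
\begin{equation}\label{eq:echo}
x_i^3=c_k\kappa_k\sqrt N\theta_i^{k-1}+O_\prec(1)=c_k\kappa_k\Big(\frac{f_1(x_i^1)}{N^{\beta_k}}\Big)^{k-1}+O_\prec(1).
\end{equation}
\end{prop}

\begin{proof}
Let $w_m=w_\beta(x_m^1)$, and let $R$ be as in Lemma~\ref{lem:cutoff}. By Lemma~\ref{lem:clt}(a) and Markov's inequality, with high probability $\|x^1\|_\infty\le R$ and $\sum_mw_m^2\le L^2N$. By Lemma~\ref{lem:cutoff}, $f_1$, $f_1'$ and $f_1''$ are $O_\prec(w_m)$ within distance $1/L$ of $x_m^1$. This gives the first two bounds.

Fix $i$. For $j\ne i$, define
\[
\bar x_j^1=x_j^1-A_{ij},\qquad\bar x_j^2=\sum_{m\ne i}\big(A_{jm}f_1(\bar x_m^1)-\Omega_{jm}f_1'(\bar x_m^1)\big).
\]
These variables do not depend on row $i$. Taylor's theorem and \eqref{eq:hoeffding} give
\begin{align*}
x_i^2&=\sum_{m\ne i}A_{im}f_1(\bar x_m^1)+O_\prec\Big(\frac1N\sum_mw_m\Big)\prec1,\\
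x_j^2-\bar x_j^2-\theta_i\xi_{ij}&=\sum_{m\ne i}A_{im}A_{jm}f_1'(\bar x_m^1)+O_\prec\Big(\frac{\sum_mw_m}{N^{3/2}}+\frac{w_i}N\Big)\prec\frac1{\sqrt N}.
\end{align*}
Since $i$ was arbitrary, $\|x^2\|_\infty\prec1$. Hence also $\bar x_j^2\prec1$.

In the formula for $x_i^3$, drop the term $j=i$ and replace each $x_j^2$ by $\bar x_j^2+\theta_i\xi_{ij}$. The total error is $O_\prec(1)$. Expanding the polynomial $f_2$ then gives
\[
x_i^3=\frac1{\sqrt N}\sum_{r=0}^{k-1}\frac{\theta_i^r}{r!}\sum_{j\ne i}f_2^{(r)}(\bar x_j^2)\,\phi_r(\xi_{ij})+O_\prec(1),
\]
where $\phi_0(z)=z$ and $\phi_r(z)=z^{r+1}-r\omega(z)z^{r-1}$ for $r\ge1$. For $r\le k-2$ we have $\E\phi_r(\xi)=0$, so the inner sum is $O_\prec(\sqrt N)$ by \eqref{eq:hoeffding}. For $r=k-1$ it is $(N-1)(k-1)!\,c_k\kappa_k+O_\prec(\sqrt N)$. Since $|\theta_i|\le1$, this proves \eqref{eq:echo}.
\end{proof}

The next lemma lets a few outliers spread to a positive fraction of the coordinates. It is uniform over sparse vectors, so it applies to vectors that depend on $A$.

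\begin{lem}\label{lem:sparse}
There is $c_0>0$ such that the following holds with high probability. For every $u\in\R^N$ with at most $N^{2/3}$ nonzero entries, at least $c_0N$ coordinates of $Au$ have modulus at least $\|u\|_2/(3\sqrt N)$.
\end{lem}

\begin{proof}
Fix a unit vector $u$ with support $I$, where $|I|\le N^{2/3}$. The variables $\sqrt N(Au)_j$, $j\notin I$, are independent. They have variance $1$ and fourth moment at most $\max\{3,\E\xi^4\}$. By the Paley--Zygmund inequality, each has modulus at least $1/2$ with probability at least some constant $3c_0$. So at least $c_0N$ of them do, except with probability $e^{-cN}$.

The sparse unit vectors have a Euclidean $1/N$-net of size $\exp(O(N^{2/3}L))$, and we take a union bound over it. Moving $u$ by $1/N$ changes $\sqrt N(Au)_j$ by at most $L/\sqrt N$, which proves the lemma.
\end{proof}

\begin{prop}\label{prop:blowup}
In the setting of Proposition~\ref{prop:echo}, suppose that for some fixed $\nu>0$ and $\eta\in(0,1)$,
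\begin{equation}\label{eq:large}
f_1(z)\ge N^{\beta_k+\nu}\qquad\text{for all real }z\ge\sqrt{2(1-\eta)L}.
\end{equation}
Let $f_3$ be the normalized positive multiple of $z^{\lfloor\delta L\rfloor}$ for a fixed $\delta\in(0,1/2)$, or of $e^{\mu z^2}$ for a fixed $\mu\in(0,1/4)$. Then there is $c>0$ such that, with high probability, at least $c_0N$ coordinates of $x^4$ exceed $e^{cL^2}$ in modulus.
\end{prop}

\begin{proof}
\emph{Step 1: There is an outlier.}
We use Cram\'er's moderate deviation theorem \cite[Chapter VIII]{Pet75}: for independent copies $\xi_j$ of $\xi$, if $y\to\infty$ and $y=o(\sqrt n)$, then
\[
\log\Prob\big(\xi_1+\dots+\xi_n>y\sqrt n\big)\sim-y^2/2 .
\]
Fix a set $J$ of $\lceil N^{1-\eta/4}\rceil$ indices. The sums $\sum_{j\notin J}A_{ij}$, $i\in J$, are independent. Each exceeds $\sqrt{2(1-\eta/2)L}$ with probability $N^{-1+\eta/2+o(1)}$, so with high probability one of them does. By \eqref{eq:hoeffding}, $\sum_{j\in J}A_{ij}\prec N^{-\eta/8}$ for all $i$. Hence $\max_ix_i^1\ge\sqrt{2(1-\eta)L}$. As $\kappa_k\ne0$ and $k-1\ge2$, \eqref{eq:echo} and \eqref{eq:large} give $\|x^3\|_\infty\ge N^\nu$.

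\smallskip
\emph{Step 2: The outliers are sparse.}
Let $I=\{i:|f_1(x_i^1)|>N^{\beta_k}\}$. By Proposition~\ref{prop:echo}, $|I|\prec N^{1-2\beta_k}\le\sqrt N$, and $x_i^3\prec1$ for $i\notin I$. For $i\in I$ we have $x_i^3\prec\sqrt N|\theta_i|^{k-1}\le\sqrt N\theta_i^2$. Therefore
\begin{equation}\label{eq:outliers}
\sum_{i\in I}(x_i^3)^2\prec N\max_i\theta_i^2\sum_i\theta_i^2\prec N^{2\beta}.
\end{equation}

\smallskip
\emph{Step 3: The outliers dominate the next iterate.}
Let $u_i=f_3(x_i^3)\one\{i\in I\}$. The normalizing constant of $z^{\lfloor\delta L\rfloor}$ is $e^{-O(L\log L)}$. So, for both choices of $f_3$,
\[
\|u\|_2\ge f_3(N^\nu)\ge e^{2cL^2}
\]
for some $c>0$. Both choices also satisfy, for real $z$ and any fixed $C$,
\begin{align*}
|f_3(z)|+|f_3'(z)|&\le N^{-2}f_3(N^\nu)&&\text{if }|z|\le L^C,\\
|f_3'(z)|&\le L|z||f_3(z)|&&\text{if }|z|\ge1.
\end{align*}
By \eqref{eq:outliers} and Cauchy--Schwarz, $\sum_i|f_3'(x_i^3)|\prec N^\beta\|u\|_2$. Since $f_2(x_j^2)\prec1$, the recursion \eqref{eq:amp} gives
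\[
\|x^4-Au\|_\infty\prec\big(N^{-3/2}+N^{\beta-1}\big)\|u\|_2 .
\]
As $\beta<1/2$, the left side is $o(\|u\|_2/\sqrt N)$. Lemma~\ref{lem:sparse} completes the proof.
\end{proof}

To bound coefficients we use the following fact. If $n=d+2m$, the coefficient of $z^d$ in $h_n$ has modulus $\sqrt{n!}/(d!\,m!\,2^m)$. Since $\sqrt{(2m)!}\le2^mm!$, this is at most
\begin{equation}\label{eq:coeff}
n^{d/2}/d!\le e^{\sqrt n}.
\end{equation}

\begin{proof}[Proof of Theorems~\ref{thm:degree}(b) and~\ref{thm:fixed}(b)]
For the first theorem, we may decrease $\delta$ so that $\delta_k<\delta<1/2$. Put $D=\lfloor\delta L\rfloor$ and $\nu=(B(\delta)-\beta_k)/3$, and take
\begin{gather*}
f_1(z)=\sqrt{1-N^{-2\nu}}\,z+N^{-\nu}h_D(z),\\
f_2(z)=\frac{z^{k-1}}{\sqrt{(2k-3)!!}},\qquad f_3(z)=\frac{z^D}{\sqrt{(2D-1)!!}}.
\end{gather*}
These polynomials are normalized, and by \eqref{eq:coeff} their coefficients lie in $[-2,2]$. By Lemma~\ref{lem:hermite}, $f_1$ has height $B(\delta)<1/2$ and satisfies \eqref{eq:large}.

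For the second theorem, $f_1(z)=(1-4\mu)^{1/4}e^{\mu z^2}$ has height $2\mu<1/2$. It satisfies \eqref{eq:large} for small $\nu$ and $\eta$, because $2\mu>\beta_k$. In both cases Proposition~\ref{prop:blowup} applies.
\end{proof}

\subsection{Degree above \texorpdfstring{$\frac12\log N$}{(log N)/2}}
The last obstruction is simpler and does not involve the order $k$. A polynomial of this degree can place almost all of its Gaussian norm beyond the largest coordinate of $x^1$.

\begin{proof}[Proof of Theorem~\ref{thm:degree}(c)]
Choose $1/2<\lambda<\min\{\delta,1\}$. Put $a=\sqrt{\lambda L}$ and $\pi_n=e^{-a^2}a^{2n}/n!$. The generating function of the Hermite polynomials gives
\[
e^{az-a^2}=\sum_{n\ge0}\sqrt{\pi_n}\,h_n(z).
\]
Let $P$ be the part of this series with $n\le\delta L$. For $n>\delta L$, the inequality $n!\ge(n/e)^n$ gives
\[
\pi_n\le\exp\big(-n[\log(n/a^2)-1+a^2/n]\big)\le e^{-cn}.
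\]
Hence $\sum_{n>\delta L}\sqrt{\pi_n}\,e^{\sqrt n}\le N^{-c}$, after decreasing $c$. In particular $\E P(Z)^2\to1$, and by \eqref{eq:coeff} the coefficients of $P$ have modulus at most $e^{a-a^2}+N^{-c}$. Let $f_1=P/(\E P(Z)^2)^{1/2}$.

Choose $\epsilon>0$ with $1+\epsilon<2\lambda$, and let $R=\sqrt{2(1+\epsilon)L}$. Thus $R<2a<2\sqrt L$. For real $z$ we have
\[
e^{az-a^2}=e^{z^2/4}e^{-(a-z/2)^2}.
\]
Also $|h_n(z)|+|h_n'(z)|\le Cne^{z^2/4}$ for $n\ge2$, by \eqref{eq:mehler} with $r=1-1/n$ and the identity $h_n'=\sqrt n\,h_{n-1}$. Therefore, for some $c'>0$,
\[
|f_1(z)|+|f_1'(z)|\le N^{-c'}e^{z^2/4}\qquad\text{for }z\in[-R,R].
\]
By Lemma~\ref{lem:clt}(a) with $\beta=1$, with high probability $\|x^1\|_\infty\le R$ and $\sum_ie^{(x_i^1)^2/2}\le L^2N$. On this event,
\[
\|f_1(x^1)\|_2+\|f_1'(x^1)\|_2\prec N^{1/2-c'}.
\]
The operator norm of $A$ is bounded by a constant with high probability \cite[Section 4.4]{Ver18}, and $\|\Omega\|\le N\max_{i,j}|\Omega_{ij}|\prec1$. Since $x^2=Af_1(x^1)-\Omega f_1'(x^1)$, we conclude that $\|x^2\|_2/\sqrt N\to0$ in probability.
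\end{proof}

\begin{thebibliography}{DMM09}

\bibitem[BHX23]{BHX23} Z.~Bao, Q.~Han, and X.~Xu. A leave-one-out approach to approximate message passing. arXiv:2312.05911.

\bibitem[BKZ20]{BKZ20} O.~Bousquet, Y.~Klochkov, and N.~Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In \emph{Conference on Learning Theory}, 2020.

\bibitem[BLM15]{BLM15} M.~Bayati, M.~Lelarge, and A.~Montanari. Universality in polytope phase transitions and message passing algorithms. \emph{Ann. Appl. Probab.}, 25:753--822, 2015.

\bibitem[BM11]{BM11} M.~Bayati and A.~Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory}, 57:764--785, 2011.

\bibitem[Bol14]{Bol14} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 325:333--366, 2014.

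\bibitem[CL21]{CL21} W.-K.~Chen and W.-K.~Lam. Universality of approximate message passing algorithms. \emph{Electron. J. Probab.}, 26, 2021.

\bibitem[DK26]{DK26} R.~Dwivedi and T.~Kim. Universality of approximate message passing under a fourth-moment tail condition. arXiv:2610.28971.

\bibitem[DMM09]{DMM09} D.~Donoho, A.~Maleki, and A.~Montanari. Message-passing algorithms for compressed sensing. \emph{Proc. Natl. Acad. Sci. USA}, 106:18914--18919, 2009.

\bibitem[FV19]{FV19} V.~Feldman and J.~Vondr\'ak. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In \emph{Conference on Learning Theory}, 2019.

\bibitem[Han25]{Han25} Q.~Han. Entrywise dynamics and universality of general first order methods. arXiv:2406.19061.

\bibitem[JP24]{JP24} C.~Jones and L.~Pesenti. Fourier analysis of iterative algorithms. arXiv:2404.07881.

\bibitem[Kog25]{Kog25} D.~Kogan. Universality of AMP via tree pairings. arXiv:2512.07816.

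\bibitem[LW22]{LW22} G.~Li and Y.~Wei. A non-asymptotic framework for approximate message passing in spiked models. arXiv:2208.03313.

\bibitem[LWF25]{LWF25} M.~Lovig, T.~Wang, and Z.~Fan. On universality of non-separable approximate message passing algorithms. arXiv:2506.23010.

\bibitem[MPV87]{MPV87} M.~M\'ezard, G.~Parisi, and M.~A.~Virasoro. \emph{Spin Glass Theory and Beyond}. World Scientific, 1987.

\bibitem[Pet75]{Pet75} V.~V.~Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.

\bibitem[RV18]{RV18} C.~Rush and R.~Venkataramanan. Finite sample analysis of approximate message passing algorithms. \emph{IEEE Trans. Inform. Theory}, 64:7264--7286, 2018.

\bibitem[Ste86]{Ste86} C.~Stein. \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics, 1986.

\bibitem[Sze75]{Sze75} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, fourth edition, 1975.

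\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[WZF24]{WZF24} T.~Wang, X.~Zhong, and Z.~Fan. Universality of approximate message passing algorithms and tensor networks. \emph{Ann. Appl. Probab.}, 34, 2024.

\end{thebibliography}

\end{document}
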